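# Simple One-Liners for the Beta and Gamma Distributions with Arbitrary Shape Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the family $\operatorname{Beta}(a,b)$, $a,b>0$, is generated exactly by one elementary expression in which each of two independent uniform random variables occurs only once (a "simple one-liner" in the sense of Devroye [2]). The same holds for the Gamma, Poisson, and binomial families, and for every family of densities satisfying a weak computability condition. Earlier one-liners for these families are extended: they reuse their random inputs. We also give a short simple one-liner for $\operatorname{Beta}(a,1-a)$.

## 1 Introduction

The Box–Muller formula $\sqrt{-2\log U_1}\cos(2\pi U_2)$ produces a normal variate without a loop and without using any random value twice. We ask which parametric families $\{P_\theta\}_{\theta\in\Theta}$ have a formula of this kind.

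Devroye [2] formalized the question with expression trees over the operators
$$\mathcal F=\{+,-,\times,/,\bmod,\operatorname{round},|\cdot|,\operatorname{sign},\lfloor\cdot\rfloor,\lceil\cdot\rceil,\sin,\cos,\exp,\log,\tan,\arctan\},$$
where $x\bmod y=x-y\lfloor x/y\rfloor$. The leaves hold constants, parameters, and i.i.d. $\operatorname{Unif}(0,1)$ variables, and one tree must serve for all $\theta$. In a *simple one-liner* each uniform occupies exactly one leaf, while parameters may repeat. In an *extended one-liner* the uniforms may repeat too. The difference is substantial: an expression such as $X\mathbf 1_{\{U<h(X)\}}$, which tests a proposal and then returns it, is not simple.

Greaves [4] found an extended one-liner for $\operatorname{Beta}(a,1-a)$, and from it extended one-liners for $\operatorname{Gamma}(a)$ with $a<1$ and $\operatorname{Beta}(a,b)$ with $\min(a,b)<1$. He then covered all Gamma, Poisson, and binomial laws with three uniforms, and hence all Beta laws [5]. Devroye [3] simplified the Gamma construction and treated log-concave densities given by a black box. All of these generators reuse random values. We know of no earlier simple one-liner for the Beta or Gamma families, apart from special cases such as $\operatorname{Beta}(a,1)$, $\operatorname{Beta}(a,a)$, and $\operatorname{Beta}(\frac12,b)$.

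We prove that reuse is unnecessary. Theorem 1 gives a simple one-liner, with two uniforms and integer constants, for a large class of families that includes $\operatorname{Beta}(a,b)$ for all $a,b>0$. For this class two uniforms is the minimum. We write the target as a countable mixture of uniform laws, in the spirit of Marsaglia [9], and select the component by an arithmetic formula. Mazzanti [10] and Marchenkov [8] provide such formulas when the variable may be repeated. Our main step, Theorem 2, is that one occurrence of the variable is enough.

Theorem 1 concerns exact real arithmetic, and its intermediate values are far too large for floating-point use. Appendix A gives a short simple one-liner, with more uniforms, for the parameter range of [4].

## 2 The $\operatorname{Beta}(a,b)$ Generator

A *chain* is an expression over $\mathcal F$ in one variable, in which the variable occurs exactly once and all other leaves are integers. Chains are closed under composition. Examples are $x+c$, $cx$, and $x^c$ (for $x>0$) with $c$ rational, as well as $2^x$, $\log_2x$, and $\{x\}=x\bmod1$. So is $T_h$, the $h$-fold iterate of $x\mapsto2^x$.

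Let $\Theta\subseteq(0,\infty)^d$. We call a family $(f_\theta)_{\theta\in\Theta}$ of densities on $(0,1)$ *effective* if there are an integer $h\ge1$ and an algorithm with the following property. Given an integer $n\ge2$ and the binary expansion of $\theta\in\Theta\cap[1/n,n]^d$, it lists, within $T_h(n)$ Turing machine steps, the rational values of a step function $g$ on a partition of $(0,1)$ into $2^s$ equal cells, for some $s$, such that
$$0\le g\le f_\theta\ \text{ a.e.},\qquad \int_0^1g\ge1-\frac1n. \tag{1}$$

The generator uses $U_1$ to draw an index $K$, and packs $K$ and finitely many digits of $\theta$ into one integer. A chain $\Phi$ turns this integer into the code of a dyadic interval, and $U_2$ picks a point of that interval.

> **Algorithm 1.** Generator for an effective family, parameter $\theta\in\Theta$
>
> 1. $S\gets\lceil\sum_{i=1}^d(\theta_i+1/\theta_i)\rceil$
> 2. $K\gets\lfloor T_{h+3}(S/U_1)\rfloor$
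> 3. $z_0\gets2^S(2K+1)$
> 4. $z_i\gets\lfloor(1+2^{-S}\theta_i)\,2^{z_{i-1}}\rfloor$ for $i=1,\dots,d$
> 5. **return** $X\gets2^{\{\log_2(\Phi(z_d)+U_2)\}}-1$

Since $d$ and $h$ are fixed and $S$ depends only on $\theta$, substituting each line into the next gives a simple one-liner.

**Theorem 1.** *For every effective family there is a chain $\Phi$ such that, for all $\theta\in\Theta$, the output of Algorithm 1 has density $f_\theta$. In particular, the family $\operatorname{Beta}(a,b)$, $a,b>0$, has a simple one-liner with two uniforms and integer constants.*

The proof has three ingredients. Recall that $F:\mathbb N\to\mathbb N$ is *Kalmár elementary* if and only if, for some fixed $j$, the value $F(k)$ can be computed in $T_j(k)$ steps [11].

**Theorem 2.** *For every Kalmár elementary $F:\mathbb N\to\mathbb N$ there is a chain $\Phi$ with $\Phi(k)=F(k)$ for all $k\in\mathbb N$.*

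We prove this in Section 3. The second ingredient is that our families are effective.

**Lemma 3.** *The family $\operatorname{Beta}(a,b)$, $a,b>0$, is effective. So is the family of laws of $G/(1+G)$, where $G\sim\operatorname{Gamma}(a)$ and $a>0$.*

*Proof.* The densities are proportional to
$$\varphi(x)=x^{a-1}(1-x)^{b-1}\qquad\text{and}\qquad\varphi(x)=x^{a-1}(1-x)^{-a-1}e^{-x/(1-x)}.$$
Let the parameters lie in $[1/n,n]$, and put $\varepsilon=1/(2n)$. Write $\operatorname{poly}(n)$ for a fixed polynomial, which may change between occurrences. In both cases
$$\varphi(x)\le2^{\operatorname{poly}(n)}\bigl(x(1-x)\bigr)^{1/n-1},\qquad\int_{1/4}^{1/2}\varphi\ge2^{-\operatorname{poly}(n)}.$$
For the second density, the upper bound uses $t^{a+1}e^{-t}\le(n+1)^{n+1}$ with $t=1/(1-x)$. Hence there is $\eta=2^{-\operatorname{poly}(n)}$ such that $[\eta,1-\eta]$ carries at least a fraction $1-\varepsilon$ of $\int\varphi$.

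On this interval, the derivatives of $\log\varphi$ in $x$ and in the parameters are bounded by $2^{\operatorname{poly}(n)}$. Evaluate $\varphi$ on a dyadic grid of mesh $2^{-\operatorname{poly}(n)}$, using $\operatorname{poly}(n)$ digits of the parameters. In time $2^{\operatorname{poly}(n)}$ this gives a rational step function $\psi$ with $(1-\varepsilon)\varphi\le\psi\le\varphi$ on $[\eta,1-\eta]$ and $\psi=0$ elsewhere. Then $\int\psi\ge(1-\varepsilon)^2\int\varphi$, so $g=(1-\varepsilon)^2\psi/\int\psi$ satisfies (1). ∎

The third ingredient is a mixture representation whose weights are the probabilities $p_m=\mathbb P(K=m)$, $m\ge m_0=T_{h+3}(S)$.

**Lemma 4.** *For an effective family and each $\theta\in\Theta$, there are dyadic intervals $I_m\subseteq[0,1)$ such that*
$$f_\theta=\sum_{m\ge m_0}p_m\frac{\mathbf 1_{I_m}}{|I_m|}\quad\text{a.e.} \tag{2}$$
*A single algorithm computes $I_m$ from $m$, $S$, and the integers $\lfloor2^m\theta_i\rfloor$, in at most $T_j(m)$ steps for some fixed $j$.*

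*Proof.* Let $\Lambda$ be the inverse of $T_{h+3}$, so that $\mathbb P(K\ge m)=S/\Lambda(m)$. For $m\ge m_0$ put
$$n=\lceil\Lambda(m)\rceil\ge S\ge2,\qquad J=T_h(n).$$
Then $\theta\in[1/n,n]^d$, and $J$ is a power of two that is nondecreasing in $m$. Moreover,
$$m>T_{h+3}(n-1)\ge T_{h+1}(n+2)\ge2^{4J}\ge4nJ.$$
Since $\Lambda'(x)\le2/x$ for $x\ge m_0$, we have $p_m\le\Lambda(m+1)-\Lambda(m)\le2/m$. Therefore
$$p_mJ\le\frac1{2n}. \tag{3}$$

We choose $I_m$ inductively among the cells $[i/J,(i+1)/J)$. Let $\sigma_m$ be the sum of the terms of (2) with index below $m$, and assume $\sigma_m\le f_\theta$ a.e. Compute $g$ as in (1). Both $g$ and $\sigma_m$ are constant on each cell, and
$$\int_0^1(g-\sigma_m)\ge\Bigl(1-\frac1n\Bigr)-\Bigl(1-\frac S{\Lambda(m)}\Bigr)\ge\frac1n.$$
So $g-\sigma_m\ge1/n$ on some cell. By a fixed procedure, evaluate $g-\sigma_m$ on each cell with error at most $1/(4n)$. Let $I_m$ be the first cell whose computed value is at least $3/(4n)$. The true value there is at least $1/(2n)$, so (3) gives $\sigma_{m+1}\le g$ on $I_m$. Elsewhere $\sigma_{m+1}=\sigma_m$. Thus $\sigma_{m+1}\le f_\theta$ a.e.

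The right side of (2) is therefore at most $f_\theta$ a.e. Both sides integrate to one, so they are equal a.e.

Finding $I_m$ takes at most $m$ rounds. Each round runs the algorithm for $g$ for at most $J\le m$ steps, so it reads at most $m$ binary places of each $\theta_i$. It also evaluates at most $m$ iterated logarithms to $O(\log m)$ places. This gives the time bound. ∎

*Proof of Theorem 1.* Since $0<2^{-S}\theta_i<1$, we have
$$z_{i-1}=\lfloor\log_2z_i\rfloor,\qquad z_i-2^{z_{i-1}}=\lfloor2^{z_{i-1}-S}\theta_i\rfloor,\qquad z_{i-1}-S\ge K.$$
Also, $z_0$ determines $S$ and $K$. Hence $S$, $K$, and all $\lfloor2^K\theta_i\rfloor$ can be read from $z_d$, and Lemma 4 then computes $I_K=[i/J,(i+1)/J)$.

Let $F(z_d)=J+i$. To define $F$ on all of $\mathbb N$, run this procedure under its time bound and return $1$ if it fails. Then $F$ is Kalmár elementary and does not depend on $\theta$. Let $\Phi$ be the chain given by Theorem 2.

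As $J$ is a power of two and $J<J+i+U_2<2J$, the output is $X=(i+U_2)/J$. Given $K$, this is uniform on $I_K$, so $X$ has density $f_\theta$ by (2). The Beta case follows from Lemma 3. ∎

**Remark 5 (One uniform is not enough).** The density equal to $3/2$ on $\bigcup_{j\ge0}[2^{-2j-1},2^{-2j})$ is effective, but it has no simple one-liner with one uniform, even with arbitrary real constants.

Such a one-liner would be a composition of operators, each with one nonconstant argument. The output has no atoms, so no intermediate value has any. This excludes sign and the rounding operators. Up to a countable set, the domain of each remaining operator splits into intervals on which it is continuous. There are finitely many such branches, except for $\tan x$, $x\bmod c$, and $c\bmod x$. For these three, all but finitely many branches have $0$ in the closure of their image. Each operator therefore preserves the property that the support of the law is a finite union of intervals, and our density lacks this property.

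So the number of uniforms in Theorem 1 is optimal for effective families. We do not claim this lower bound for the Beta family itself.

## 3 Arithmetic Without Reuse

A chain holds one real number at a time. To prove Theorem 2 we store several integers as widely spaced digits of that number, as in Kronecker substitution, and show that chains can compute with these digits.

In this section, quantities are sequences indexed by the input $k$, and statements about them are required only for large $k$. A sequence is *reachable* if it equals $\phi(k)$ for some chain $\phi$. It is *reachable within $\varepsilon$* if it differs from a reachable sequence by $O(\varepsilon)$. By rounding, an integer sequence within $o(1)$ of a reachable one is reachable. The exponents $M$ and $N$ below are constants, independent of $k$.

**Lemma 6.** *Let $P(Z)=Z^m+\sum_ic_iZ^{p_i}$ be a finite sum, with $m$ a positive integer, $c_i,p_i\in\mathbb Q$, and $p_i<m$. For each $M$ there is a chain equal to $P(Z)+O(Z^{-M})$ as $Z\to\infty$.*

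*Proof.* Let $q$ be a common denominator of the $p_i$. We construct chains $\phi_j=P+O(Z^{m-j/q})$ such that $\phi_j/Z^m$ is a convergent power series in $Z^{-1/q}$ with rational coefficients. Take $\phi_1=Z^m$. Given $\phi_j$, put $r=j/(qm)$. For rational $c$,
$$(\phi_j^{\,r}+c)^{1/r}=\phi_j+\frac crZ^{m-j/q}+O(Z^{m-(j+1)/q}).$$
Let $\phi_{j+1}$ be the left side, with $c$ chosen to cancel the coefficient of $Z^{m-j/q}$ in $\phi_j-P$. ∎

A *base* is an integer sequence $B\to\infty$. A finite tuple $\mathbf a$ of integer sequences is *stored over $B$* if

- its entries are $O(B^c)$ for some $c$, and
- for every $g\in\mathbb Z[B,\mathbf a]$, the sequence $B^N+g$ is reachable for all sufficiently large integers $N$.

We may delete entries from a stored tuple, or append elements of $\mathbb Z[B,\mathbf a]$. By Lemma 6, the empty tuple is stored over any reachable base.

**Lemma 7.** *Let $\mathbf a$ be stored over $B$, and let $n$ be an integer sequence bounded by a power of $B$. Suppose that for every $g\in\mathbb Z[B,\mathbf a]$, the sequence $B^N+g+n$ is reachable for all large $N$. (This holds for $n=0$.) Let $y\in\mathbb Q[B^{-1},B,\mathbf a,n]$ and $M>0$.*

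*(i) If $y\to0$, then $y$ is reachable within $B^{-M}$.*

*(ii) For all large $N$, the sequence $B^N+y$ is reachable within $B^{-M}$. In particular, $(\mathbf a,n)$ is stored over $B$.*

*Proof.* (i) List $(B,\mathbf a,n)$ as $(b_1,\dots,b_r)$, with $b_r=n$ and all $b_i=O(B^c)$. In multi-index notation, write
$$y=B^{-s}\sum_{|\alpha|\le D}g_\alpha b^\alpha,\qquad s,D\ge1,\quad g_\alpha\in\mathbb Q.$$
Fix an integer $L>\max(s,cD+M)$. For a large integer $H$, put
$$w_i=L\bigl(H+(D+1)^i\bigr),\qquad N=w_r,\qquad u=\sum_ib_iB^{-w_i},$$
$$Z=B^N(1+u)=B^N+\sum_{i<r}b_iB^{w_r-w_i}+n.$$
The last sum does not depend on $H$, so $Z$ is reachable when $H$ is large.

If $H>D(D+1)^r$, the numbers $w\cdot\alpha$ with $|\alpha|\le D$ are distinct multiples of $L$, by uniqueness of expansions in base $D+1$. Put $p_\alpha=(w\cdot\alpha-s)/N<D$. This is not an integer, because $L\mid N$ and $0<s<L$. The binomial series gives
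$$Z^{p_\alpha}=\sum_{|\beta|\le D}\gamma_{\alpha\beta}\,b^\beta B^{w\cdot\alpha-w\cdot\beta-s}+O\bigl(B^{DN}|u|^{D+1}\bigr),\qquad\gamma_{\alpha\beta}=\binom{p_\alpha}{|\beta|}\frac{|\beta|!}{\beta!}\in\mathbb Q\setminus\{0\}.$$
Since $u=O(B^{c-LH})$, the remainder is of order at most $B^{-LH+DL(D+1)^r+(D+1)c}$. This is $O(B^{-M})$ for large $H$. The terms of the sum are of three kinds.

- If $w\cdot\beta>w\cdot\alpha$, the term is $O(B^{cD-L})=O(B^{-M})$.
- If $\beta=\alpha$, the term is $\gamma_{\alpha\alpha}b^\alpha B^{-s}$.
- If $w\cdot\beta<w\cdot\alpha$, the exponent of $B$ is at least $L-s>0$, so the term is a fixed rational multiple of an integer sequence.

Hence, for a constant positive integer $C$ that clears denominators,
$$Z^{D+1}+C\sum_\alpha\frac{g_\alpha}{\gamma_{\alpha\alpha}}Z^{p_\alpha}=(\text{an integer})+Cy+O(B^{-M}).$$
By Lemma 6, the left side is reachable within $B^{-M}$. Since $Cy\to0$, the chain $t\mapsto(\{t+\frac12\}-\frac12)/C$ removes the integer and returns $y+O(B^{-M})$.

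(ii) Let $y=O(B^{c'})$ with $c'\ge0$, and let $N>2c'+M$. By (i), the sequence $(B^N-y)/B^{2N}$ is reachable within $B^{-2N-M}$. Taking the reciprocal gives $B^N+y+O(B^{-M})$. ∎

**Lemma 8.** *Let $\mathbf a$ be stored over $B$.*

*(a) For every integer $q\ge1$, the tuple $(\mathbf a,\lfloor B^{1/q}\rfloor)$ is stored over $B$.*

*(b) For $g\in\mathbb Z[B,\mathbf a]$ and every integer $s\ge1$, the tuple $(\mathbf a,\lfloor g/B^s\rfloor)$ is stored over $B$.*

*(c) Let $B'$ be a base with $\log B'\asymp\log B$. Suppose that for each $M$ some element of $\mathbb Q[B^{-1},B,\mathbf a]$ equals $1/B'+O(B^{-M})$. Then $\mathbf a$ is stored over $B'$.*

*Proof.* For (a) and (b) we check the hypothesis of Lemma 7. Let $g_0\in\mathbb Z[B,\mathbf a]$ and $Z=B^N+g_0$, with $N$ large.

(a) Lemma 6, applied to $Z+Z^{1/(qN)}+Z^{-2/N}$, shows that $Z+B^{1/q}+B^{-2}$ is reachable within $B^{-3}$. The least integer greater than $B^{1/q}$ exceeds it by at least $(B+1)^{1/q}-B^{1/q}\ge1/(q(B+1))$. Taking the floor therefore gives $Z+\lfloor B^{1/q}\rfloor$.

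(b) By Lemma 7(ii), the sequence $Z+(g+\frac12)/B^s$ is reachable within $B^{-s-1}$. Its distance from the integers is at least $1/(2B^s)$. Taking the floor gives $Z+\lfloor g/B^s\rfloor$.

(c) Let $g\in\mathbb Z[B',\mathbf a]$. For large $N$, the sequence $(B'^N-g)/B'^{2N}$ tends to zero and is a polynomial in $1/B'$ and $\mathbf a$. Substituting the approximations to $1/B'$ and applying Lemma 7(i), we see that it is reachable within any negative power of $B'$. Taking the reciprocal and rounding gives $B'^N+g$. ∎

So far a digit can be reached only together with a power of its base. The next two lemmas separate them.

**Lemma 9.** *Let $x$ be a reachable base. Let $g\ge1$ be an integer polynomial in $\lfloor x^{1/q_1}\rfloor,\dots,\lfloor x^{1/q_r}\rfloor$, where the $q_i$ are positive integers. Then $x^2-\log_2g$ is reachable within $2^{-x^2}$.*

*Proof.* Put $Y=2^{x^2}$ and $q=2q_1\cdots q_r$. We show that $g$ is stored over $Y$. The sequence
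$$z=\log_2(Y^q+2)=qx^2+\delta,\qquad\delta=\log_2(1+2Y^{-q}),$$
is reachable, and so is $1\bmod(1/z)=\{z\}/z=\delta/z$. Using $1/\log(1+t)=1/t+\frac12+O(t)$, we reach
$$\frac2{q\log2}\Bigl(\frac z\delta-1\Bigr)=x^2(Y^q+1)+o(1).$$
Hence $w=x^2(Y^q+1)$ is a reachable base. By Lemma 8(a), the sequences
$$n_0=\lfloor\sqrt w\rfloor=xY^{q/2},\qquad n_i=\lfloor w^{1/(2q_i)}\rfloor\quad(1\le i\le r)$$
form a tuple stored over $w$.

Let $t=(w-n_0^2)/w=1/(Y^q+1)$. Since $Y^{-q}=t+t^2+\cdots$, Lemma 8(c) shows that the tuple is stored over $Y^q$. Append $Y$ by Lemma 8(a). Since $1/Y=Y^{q-1}/Y^q$, Lemma 8(c) now shows that the tuple is stored over $Y$. By Lemma 8(b) we may append
$$\bigl\lfloor n_i/Y^{q/(2q_i)}\bigr\rfloor=\bigl\lfloor(x^2+x^2Y^{-q})^{1/(2q_i)}\bigr\rfloor=\lfloor x^{1/q_i}\rfloor,$$
where the last equality holds because $x^2Y^{-q}<1$. Thus $g$ is stored over $Y$.

As $g/Y\to0$, Lemma 7(i) shows that $g/Y$ is reachable within $Y^{-2}$. Apply $-\log_2$. ∎

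**Lemma 10.** *If $\mathbf a$ is stored over $B$, then every $g\in\mathbb Z[B,\mathbf a]$ with $g\to+\infty$ is reachable.*

*Proof.* Choose $N$ so large that $x=B^N+g$ is reachable and $g^2=o(B^{N-1})$. Then $g=x-\lfloor x^{1/N}\rfloor^N$. Apply Lemma 9, square, and take the floor. This gives a reachable base
$$x_1=x^4-2x^2\log_2g+O(\log^2x).$$
We have $\lfloor x_1^{1/4}\rfloor=x-1$ and $\lfloor x_1^{1/(4N)}\rfloor=B$. So Lemma 9 also applies to $x_1$ and $g+1$, and in the same way gives a reachable base
$$x_2=x_1^4-2x_1^2\log_2(g+1)+O(\log^2x).$$
Since $x_1=\lfloor x_2^{1/4}\rfloor+1$ and $x=\lfloor x_2^{1/16}\rfloor+1$, the pair $(x,x_1)$ is stored over $x_2$. Both $x_1^4/x_2$ and $x^{16}/x_2$ equal $1+O(x^{-2}\log x)$. Therefore
$$y:=\frac{x_1^2(x_1^4-x_2)-x^{14}(x^4-x_1)}{2x_2}=\log_2\Bigl(1+\frac1g\Bigr)+O\Bigl(\frac1x\Bigr)\longrightarrow0.$$
By Lemma 7(i), some reachable sequence $y'$ equals $y+O(1/x)$. Finally,
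$$\frac1{2^{y'}-1}=g+O(g^2/x)=g+o(1).\qquad∎$$

*Proof of Theorem 2.* We use the following result of Mazzanti [10], in the form proved by Marchenkov [8]. Every Kalmár elementary function is given by a term built from its variables and natural number constants by the operations
$$u+v,\qquad\max(u-v,0),\qquad\lfloor u/v\rfloor,\qquad2^u, \tag{4}$$
where $\lfloor u/0\rfloor=0$.

Call a tuple *stored* if it is stored over some base. The tuple $(k,0)$ is stored. Let $\mathbf a$ be any stored tuple of nonnegative sequences extending it. We show that the result of any operation (4) on its entries can be appended. Sums, products, and constants need no argument.

*Quotients and square roots.* Let $\mathbf a$ be stored over $B$, and let $v\in\mathbb Z[B,\mathbf a]$ satisfy $v\ge1$. By Lemma 10, applied to the sequences $(vB)^N+g$, the tuple $(B,\mathbf a)$ is stored over $vB$. Lemma 8(b) then appends $\lfloor uB/(vB)\rfloor=\lfloor u/v\rfloor$ for any $u\in\mathbb Z[B,\mathbf a]$. Over the base $vB^2$, Lemma 8(a) appends $\lfloor B\sqrt v\rfloor$, and its integer quotient by $B$ is $\lfloor\sqrt v\rfloor$.

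For nonnegative $u,v$, put $e=\lfloor1/(v+1)\rfloor=\mathbf 1_{\{v=0\}}$. The second and third operations in (4) are then
$$(u-v)\Bigl\lfloor\frac{2u+1}{u+v+1}\Bigr\rfloor\qquad\text{and}\qquad(1-e)\Bigl\lfloor\frac u{v+e}\Bigr\rfloor.$$

*Exponentials.* Say that $t\in\mathbb Z[\mathbf a]$ *codes* $\mathbf a$ if $t\to\infty$ and $\mathbf a$ can be recovered from $t$ by a fixed sequence of ring operations, integer quotients, and integer square roots. In that case $(\mathbf a,2^t)$ is stored. Indeed, $x=2^t$ is reachable by Lemma 10, so $w=x^2-t$ is reachable by Lemma 9 with $g=x$. To the stored tuple $(w)$ we append $x=\lfloor\sqrt w\rfloor+1$, then $t=x^2-w$, and then $\mathbf a$.

The pairing $\langle u,v\rangle=(u+v+1)^2+u$ exceeds $u$ and $v$, and it is inverted with one integer square root. Iterating it gives a code $t_1$ of $\mathbf a$ that exceeds every entry. Thus $(\mathbf a,2^{t_1})$ is stored. For an entry $u$ of $\mathbf a$, put
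$$t=\langle t_1,2^{t_1}\rangle,\qquad t_2=(t_1t)^2+t_1^2+u.$$
The integer square root of $t_2$ is $t_1t$, and that of the remainder $t_1^2+u$ is $t_1$. So $t_2$ codes $(\mathbf a,2^{t_1})$, and $(\mathbf a,2^{t_1},2^{t_2})$ is stored. Since $t_2\equiv u\pmod{t_1}$ and $u<t_1$, we may append
$$2^{t_2}\bmod(2^{t_1}-1)=2^u.$$

*Conclusion.* Let $F$ be Kalmár elementary. Then so is $G(k)=2^k(2^{F(k)+1}+1)$. By induction on a term for $G$, it is an entry of a stored tuple. As $G\to\infty$, it is reachable by Lemma 10. Hence so is
$$F=-1-\log_2\bigl(2^{\{\log_2G\}}-1\bigr).$$

It remains to cover small $k$. Apply what we have proved to $\tilde F(k)=F(k-\lfloor\sqrt k\rfloor^2)$. This gives a chain that agrees with $\tilde F$ for all $k\ge k_0$, for some integer $k_0\ge1$. Precede it by the chain
$$k\mapsto\bigl(k+k_0+\tfrac12\bigr)^2-k_0-\tfrac14=(k+k_0)^2+k.$$
The composition equals $F(k)$ for every $k\ge0$. ∎

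## 4 Further Constructions

Applying a chain to the output of Algorithm 1 keeps it simple, which gives several more families.

**Gamma.** By Lemma 3 and Theorem 1, we can generate $X$ with the law of $G/(1+G)$, where $G\sim\operatorname{Gamma}(a)$. Then $1/(1/X-1)\sim\operatorname{Gamma}(a)$. So the whole family $\operatorname{Gamma}(a)$, $a>0$, has a simple one-liner with two uniforms.

**Poisson and binomial.** Let $Y$ be $\operatorname{Poisson}(\lambda)$ or $\operatorname{Binomial}(N,p)$, with positive parameters. Given $Y$, let $X$ be uniform on $(2^{-Y-1},2^{-Y})$. If the parameters lie in $[1/n,n]$, Markov's inequality gives $\mathbb P(Y\ge2n^2)\le1/(2n)$. The first $2n^2$ probabilities can be approximated from below, with total error at most $1/(2n)$, in time $2^{\operatorname{poly}(n)}$. Hence the laws of $X$ form an effective family, and $Y=\lfloor-\log_2X\rfloor$ has a simple one-liner with two uniforms.

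**Dirichlet.** Fix $d\ge2$, and generate independent $G_i\sim\operatorname{Gamma}(\alpha_i)$ as above, for arbitrary $\alpha_i>0$. The vector with coordinates
$$\Bigl(1+\frac{\sum_{j\ne i}G_j}{G_i}\Bigr)^{-1},\qquad i=1,\dots,d,$$
is $\operatorname{Dirichlet}(\alpha_1,\dots,\alpha_d)$ [1, Theorem XI.4.1]. Each coordinate is a simple one-liner in the same $2d$ uniforms.

## References

[1] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[2] L. Devroye. Random variate generation in one line of code. *Proceedings of the 1996 Winter Simulation Conference*, 265–272, 1996.

[3] L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275, 2026.

[4] D. Greaves. Extended one-liners for the Beta, Gamma, and Dirichlet distributions with shape parameters below one. arXiv:2604.11199, 2026.

[5] D. Greaves. Extended one-liners for the Gamma, Poisson, and binomial distributions. arXiv:2609.11539, 2026.

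[6] M. D. Jöhnk. Erzeugung von betaverteilten und gammaverteilten Zufallszahlen. *Metrika*, 8:5–15, 1964.

[7] R. A. Kronmal and A. V. Peterson, Jr. A variant of the acceptance-rejection method for computer generation of random variables. *Journal of the American Statistical Association*, 76:446–451, 1981.

[8] S. S. Marchenkov. Superpositions of elementary arithmetic functions. *Journal of Applied and Industrial Mathematics*, 1(3):351–360, 2007.

[9] G. Marsaglia. Expressing a random variable in terms of uniform random variables. *Annals of Mathematical Statistics*, 32(3):894–898, 1961.

[10] S. Mazzanti. Plain bases for classes of primitive recursive functions. *Mathematical Logic Quarterly*, 48(1):93–104, 2002.

[11] R. W. Ritchie. Classes of predictably computable functions. *Transactions of the American Mathematical Society*, 106:139–173, 1963.

## A Appendix

### A.1 A Short Variant for $\operatorname{Beta}(a,1-a)$

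For the family in the main theorem of [4], no large numbers are needed. We apply the acceptance-complement method [7] to Jöhnk's ratio [6], which is also the proposal in [4]. To test a value and return it without reusing it, define
$$\operatorname{sel}(x,w,y)=\Bigl(2\bmod\bigl(3-((1+x)\bmod(1+w))\bigr)\Bigr)\bmod(2-y).$$
Each argument occurs once. For $x\in(0,1]$, $w\in[0,1]$, and $y\in[0,1)$ with $x-w<1$,
$$\operatorname{sel}(x,w,y)=\begin{cases}x,&x<w,\\ y,&x\ge w.\end{cases} \tag{5}$$
Indeed, the three successive remainders are $1+x,\ x,\ x$ in the first case, and $x-w,\ 2,\ y$ in the second.

> **Algorithm 2.** $\operatorname{Beta}(a,1-a)$ generator, $0<a<1$
>
> 1. $\kappa\gets\sin(\pi a)/(\pi a(1-a))$
> 2. $P\gets1/\bigl(1+U_2^{1/(1-a)}/U_1^{1/a}\bigr)$ and $P'\gets1/\bigl(1+U_4^{1/(1-a)}/U_3^{1/a}\bigr)$
> 3. $Q\gets\operatorname{sel}\bigl(\{P+\frac12\},\ \lfloor U_5+\kappa/2\rfloor(1-U_6/2),\ 0\bigr)$
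> 4. $R\gets\operatorname{sel}\bigl(1-Q,\ 1-U_7/2,\ \{\frac12-P'\}\bigr)$
> 5. **return** $X\gets\{\frac12-R\}$

**Theorem 11.** *Algorithm 2 is a simple one-liner, and $X\sim\operatorname{Beta}(a,1-a)$.*

*Proof.* Every random value is used once. Since $\sin(\pi a)<\pi\min(a,1-a)$, we have $0<\kappa<2$, so $\lfloor U_5+\kappa/2\rfloor$ is Bernoulli with mean $\kappa/2$.

Put $Y=\{P+\frac12\}$, which lies in $(0,1)$ almost surely. By (5), given $P$, both selections return their first argument with probability
$$\frac\kappa2\min(1,2-2Y)\min(1,2Y)=\kappa\min(Y,1-Y)=\kappa\bigl(\max(P,1-P)-\tfrac12\bigr).$$
In that case $R=1-Y$ and $X=P$. If the first selection fails, then $1-Q=1$ and the second fails too. Whenever the second fails, $X=P'$.

The variables $P$ and $P'$ are independent, with the density computed in the proof of [4, Theorem 1]:
$$f_P(p)=a(1-a)\frac{p^{a-1}(1-p)^{-a}}{\max(p,1-p)}.$$
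The failure event is independent of $P'$. If $\rho$ is its probability, then $X$ has density
$$\kappa\bigl(\max(p,1-p)-\tfrac12\bigr)f_P(p)+\rho f_P(p)=\frac{\sin(\pi a)}\pi p^{a-1}(1-p)^{-a}+\Bigl(\rho-\frac\kappa2\Bigr)f_P(p).$$
By the reflection formula, the first term on the right is the $\operatorname{Beta}(a,1-a)$ density. Integrating over $(0,1)$ gives $\rho=\kappa/2$, so the second term vanishes. ∎

The identities of [4, Section 3] can also be written without reuse. For $0<a<1$ and $b>0$, with $V=1-U_8^{1/b}$,
$$-X\log U_8\sim\operatorname{Gamma}(a),\qquad\Bigl(1+\frac{1/V-1}X\Bigr)^{-1}\sim\operatorname{Beta}(a,b).$$
Each is a short simple one-liner with eight uniforms.
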